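\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newenvironment{Proof}[1]{\medskip\par\noindent{\bf Proof: Theorem~\ref{#1}.}\ }{\mbox{\,$\bullet$}\par\medskip}
\newcommand{\Tm}{{\bf T}}
\newcommand{\Sv}{\vec{\bf S}}
\newcommand{\tv}{{\bf t}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\epsilon}

\title{Ordering Entropy and Information Rate of Identical Tokens with Uniform I.I.D. Launch Times and General First-Passage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information carried by identical tokens launched at i.i.d.\ uniform times is governed by the ordering entropy of Rose and Mian, who evaluated it for exponential first-passage. We treat every first-passage time $D$ whose density $g$ has finite differential entropy and a finite logarithmic moment, a class which includes free diffusion. At every launch rate $\lambda$, the information per token is within one nat of $E\log(1+g(D)/\lambda)$, and lies between $1/2$ and $8$ times this quantity. As $\lambda\to\infty$ we obtain exact asymptotics. If $g$ is square integrable, the information per unit time tends to $-\frac{1}{4\pi}\int\log(1-|\hat g(\omega)|^2)\,d\omega$. Otherwise it diverges and is asymptotic to an explicit integral. For this input and a given finite mean, exponential first-passage is the unique worst case at every load. These rates are lower bounds on capacity. For unimodal $g$ we also locate the capacity per token to within an absolute additive constant.
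\end{abstract}

\section{Introduction}
In two papers \cite{RM1,RM2}, Rose and Mian studied a channel in which identical molecules, or tokens, are launched at chosen times and arrive after independent random delays. The receiver cannot tell which launch caused which arrival, and they showed that the mutual information turns on the entropy of this hidden assignment, the {\em ordering entropy}. For exponential first-passage all causal assignments are equally likely, so the entropy can be found by counting. For any other law, including those produced by diffusion, the likelihood is a weighted permanent and counting gives only an upper bound.

Here we study general first-passage for i.i.d.\ uniform launch times. In queueing terms, we seek the information rate between the arrival and departure streams of the $M/G/\infty$ queue. We assume only that the first-passage time has finite differential entropy and a finite logarithmic moment. We first show that a single integral gives the rate to within absolute constant factors at every load (Theorem~\ref{th:all}). We next show that exponential first-passage is the unique worst case for this input among laws with the same finite mean (Theorem~\ref{th:worst}), so that the capacity lower bound of \cite{RM1} holds for all such laws. Our main result, Theorem~\ref{th:main}, gives the exact high-load behavior of the rate and of the ordering entropy for every law in the class. We close with a capacity bound for unimodal laws and with the extension to tokens displaced in space.

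\section{Brief Problem Description}
We launch $M$ tokens at times $\Tm=(T_1,\dots,T_M)$ in $[0,\tau]$, where $M=\lambda\tau$. Except in the definition of capacity, the $T_m$ are i.i.d.\ and uniform. Token $m$ arrives at $S_m=T_m+D_m$, where the $D_m\ge0$ are i.i.d.\ with density $g$ and independent of $\Tm$. The receiver sees the sorted arrivals $\Sv$, and $\Omega$ is the sorting permutation. We call $g$ {\em admissible} if
\begin{equation}\label{eq:adm}
E\log(1+D)<\infty\qquad\text{and}\qquad E|\log g(D)|<\infty .
\end{equation}
The mean of $D$ may be infinite. We call $g$ {\em simple} if it is bounded and has compact support.

Our objects of study are
\[
R(\lambda,g)=\lim_{M\to\infty}\frac{I(\Sv;\Tm)}{\tau},\qquad
\cH(\lambda,g)=\lim_{M\to\infty}\frac{H(\Omega|\Sv,\Tm)}{M},
\]
with $\lambda$ fixed. The capacity per token $C_q$ is the upper limit of $\sup I(\Sv;\Tm)/M$, the supremum being over all laws of $\Tm$ on $[0,\tau]^M$. Thus $C_q\ge R/\lambda$.

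The answers involve three functionals:
\begin{align}
\Psi(\lambda,g)&=\lambda\int g\log\Big(1+\frac g\lambda\Big)dt,\label{eq:Psi}\\
\Phi(\lambda,g)&=\lambda\int\Big[(\lambda+g)\log\Big(1+\frac g\lambda\Big)-g\Big]dt,\label{eq:Phi}\\
R_\infty(g)&=-\frac1{4\pi}\int_{-\infty}^{\infty}\log\big(1-|\hat g(\omega)|^2\big)\,d\omega=\sum_{n\ge1}\frac{\kappa_n}{2n}.\label{eq:Rinf}
\end{align}
Here $\hat g(\omega)=Ee^{-i\omega D}$ and $\kappa_n=\|g^{*n}\|^2=\frac1{2\pi}\int|\hat g|^{2n}$. We write $\kappa=\kappa_1$. A subscript on $\Psi$ or $\Phi$ restricts the integral to a set. Unmarked norms are $L^2$ norms, logarithms are natural, $H_2$ is the binary entropy, and $C$ denotes absolute constants. TABLE~\ref{tab} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{l|l}\hline
$\lambda$ & Launch rate\\ \hline
$1/\mu$, $\rho$ & Mean first-passage time, when finite, and load $\lambda/\mu$\\ \hline
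$R$, $\cH$ & Information per unit time and ordering entropy per token\\ \hline
$R_\tau$ & Information per unit time for Poisson launches on a circle of length $\tau$\\ \hline
$X$, $Y$ & Launches and arrivals, viewed as counting measures\\ \hline
$\Pi_y$ & Law of a Poisson process with intensity $y(\cdot)$\\ \hline
$\kappa$, $\eps$ & $\int g^2$ and $\kappa/\lambda$\\ \hline
\end{tabular}
\medskip
\caption{Notation}\label{tab}
\end{table}

\section{Key Results from Earlier Work}
Rose and Mian \cite{RM1,RM2} proved a decomposition which for i.i.d.\ launches reads
\begin{equation}\label{eq:RM}
I(\Sv;\Tm)=M\big(h(S)-h(D)\big)-\log M!+H(\Omega|\Sv,\Tm).
\end{equation}
For exponential first-passage and an asymptotically uniform input, the ordering entropy per token found in \cite[Theorem 8]{RM2} can be written as $E\log(1+N_\rho)$, with $N_\rho$ Poisson of mean $\rho$. Their capacity bounds for exponential first-passage are
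\begin{equation}\label{eq:RMbounds}
-\log\rho+E\log(1+N_\rho)\le C_q\le\log(4+1/\rho).
\end{equation}
They also showed that exponential first-passage is not the worst case for one token with a deadline \cite[Theorem 2]{RM2}, although exponential service is the worst case for the single-server queue \cite{AV}. Other work on identical particles gives achievable rates from simplified receivers \cite{Eck}, or removes interference between channel uses through a finite particle lifetime \cite{Far}. Bounds for multiserver queues appear in \cite{SV2}.

The closest mathematical work concerns ``broken samples,'' which are i.i.d.\ pairs whose pairing has been erased. For a fixed pair law with a square integrable likelihood ratio and maximal correlation below one, the likelihood ratio of the broken sample has a limit described by a Gaussian quadratic form \cite{BH,JWX}. Related spectral bounds for permutation mixtures are in \cite{HNW,LH}. In our terms that limit takes $\lambda\to\infty$ with $\tau$ fixed. It suggests (\ref{eq:Rinf}), which is the information rate of two stationary Gaussian processes with coherence $|\hat g|$ \cite{Pin}. An information rate, however, requires $\tau\to\infty$ first. The second moment of the likelihood ratio then grows exponentially, and the bound it yields is $2R_\infty$. We use that bound in Section~\ref{sec:all} and remove the factor of two by a different method in Section~\ref{sec:high}.

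We need two standard tools. The first is the sharp Hausdorff--Young inequality \cite{Bec}. With $a=2n/(2n-1)$ it states that $\kappa_n\le a^{n/a}(2n)^{-1/2}\|g\|_a^{2n}$. H\"older's inequality gives $\|g\|_a^{2n}\le\kappa$, so
\begin{equation}\label{eq:beck}
\kappa_n\le\kappa\sqrt{\frac e{2n}},\qquad
\kappa\le2R_\infty\le\kappa\Big(1+\sqrt{e/2}\,\big(\zeta(3/2)-1\big)\Big)\le3\kappa .
\end{equation}

The second is the elementary calculus of Poisson processes \cite{LP}. If $X$ has intensity measure $m$, write $\tilde X=X-m$ and $\tilde X(f)=\int f\,d\tilde X$. Then
\[
E\tilde X(f)^2=\int f^2dm,\qquad E\tilde X(f)^4=3\Big(\int f^2dm\Big)^2+\int f^4dm,\qquad
\log Ee^{-\tilde X(f)}=\int(e^{-f}-1+f)\,dm .
\]
A double sum of a function $F$ over two independent Poisson processes splits into four orthogonal terms: its mean, a term linear in each centered process, and a bilinear term of variance $\iint F^2dm\,dm'$.

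\section{The Channel on a Circle}
\subsection{Preliminaries}
We use two inequalities repeatedly. If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent pairs of point processes with superposition $(X,Y)$, then
\begin{align}
I(X;Y)&\le I(X_1;Y_1)+I(X_2;Y_2),\label{eq:super}\\
I(X_1;Y_1)&\le I(X;Y)+H(X_1|X)+H(Y_1|Y).\label{eq:thin}
\end{align}

Now let the launches $X$ form a Poisson process of rate $\lambda$ on $[0,\tau]$, and let $Y$ be the arrivals modulo $\tau$. Then $Y$ is also Poisson of rate $\lambda$, and the delay on the circle has density $g_\tau(t)=\sum_kg(t+k\tau)$. Put $R_\tau(\lambda,g)=I(X;Y)/\tau$.

\begin{theorem}{\bf Reduction to the Circle:}\label{th:circle}
For admissible $g$ the limits $R$ and $\cH$ exist, $R_\tau\to R$ along $\tau=M/\lambda$, and
\begin{equation}\label{eq:HR}
\cH(\lambda,g)=\log\lambda+h(D)-1+\frac{R(\lambda,g)}{\lambda}.
\end{equation}
\end{theorem}

\begin{Proof}{th:circle}
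Let $W=\lfloor S/\tau\rfloor$. By (\ref{eq:adm}) and dominated convergence, $E\log(1+W)\to0$. Since $H(W)\le aE\log(1+W)+\log\zeta(a)$ for every $a>1$, we have $H(W)\to0$. In the same way $H(\lfloor D/\tau\rfloor)\to0$. Also
\begin{equation}\label{eq:hS}
\log\tau\le h(S)\le\log\tau+H(W).
\end{equation}
List the arrivals in uniformly random order. Reduction modulo $\tau$ erases one copy of $W$ per token, so it lowers the mutual information by at most $\lambda\tau H(W)=o(\tau)$. This holds for a fixed or a Poisson number of tokens.

Let $I_n$ be the mutual information for exactly $n$ tokens on the circle. By (\ref{eq:super}) and (\ref{eq:thin}),
\[
-2\log(n+1)\le I_{n+1}-I_n\le I_1\le h(S)-h(D).
\]
With $N$ Poisson of mean $M$, it follows that $\tau R_\tau=H(N)+EI_N=I_M+O(\sqrt M\log M)$. All four versions of the mutual information therefore agree up to $o(\tau)$. The Poisson version on the line is subadditive in $M$ by (\ref{eq:super}), so the limit exists. Finally, (\ref{eq:RM}), (\ref{eq:hS}) and Stirling's formula give (\ref{eq:HR}).
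\end{Proof}

\subsection{Comparison with a Poisson Channel}
Fix the launches $X$, on the line or on the circle, and let $y$ be the mean arrival intensity, so that $\int y=|X|$. The conditional density of the arrival set $\{s_j\}$ is a permanent, which is at most the product $\prod_jy(s_j)$ of its row sums. Hence $P_{Y|X}\le e^{|X|}\Pi_y$. Moreover, the log-likelihood ratio of two Poisson laws is an affine function of $Y$. For an intensity $\nu$ we thus have
\begin{equation}\label{eq:pyth}
\KL(P_{Y|X}\|\Pi_\nu)=\KL(P_{Y|X}\|\Pi_y)+\int\Big(y\log\frac y\nu-y+\nu\Big),\qquad 0\le\KL(P_{Y|X}\|\Pi_y)\le|X| .
\end{equation}
On the circle, take $\nu=\lambda$ and average over $X$. With $v=y(0)/\lambda$, which has mean one,
\[
\lambda E[v\log v]\le R_\tau\le\lambda E[v\log v]+\lambda .
\]
Mecke's formula \cite{LP} and Jensen's inequality give
\[
E[v\log v]=\int g_\tau(t)\,E\log\big(v+g_\tau(t)/\lambda\big)\,dt\le\Psi(\lambda,g_\tau)/\lambda .
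\]
For a lower bound we use the identity
\begin{equation}\label{eq:frul}
v\log v-v+1=\int_0^\infty\big(e^{-uv}-e^{-u}+u(v-1)e^{-u}\big)\frac{du}{u^2},
\end{equation}
which is checked by differentiating twice in $v$. With $x=g_\tau(t)/\lambda$,
\[
Ee^{-uv}-e^{-u}=e^{-u}\Big[\exp\Big(\lambda\int(e^{-ux}-1+ux)\,dt\Big)-1\Big]\ge e^{-u}\lambda\int(e^{-ux}-1+ux)\,dt .
\]
Insert this in the expectation of (\ref{eq:frul}), and then apply (\ref{eq:frul}) at $v=1+x$. The result is $E[v\log v]\ge\Phi(\lambda,g_\tau)/\lambda$. We have arrived at our first bounds.

\begin{theorem}{\bf The Rate to Within an Additive Error:}\label{th:add}
For admissible $g$,
\[
\Phi(\lambda,g_\tau)\le R_\tau\le\Psi(\lambda,g_\tau)+\lambda\qquad\text{and}\qquad\Phi(\lambda,g)\le R\le\Psi(\lambda,g)+\lambda .
\]
\end{theorem}

\begin{Proof}{th:add}
The first pair was derived above. The integrand of $\Phi$ is convex in $g$ and vanishes at zero, so it is superadditive and $\Phi(\lambda,g_\tau)\ge\Phi(\lambda,g)$. Also
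$\Psi(\lambda,g_\tau)-\Psi(\lambda,g)\le\lambda E\log\frac{g_\tau(D)}{g(D)}\le\lambda H(\lfloor D/\tau\rfloor)\to0$.
\end{Proof}

\subsection{Removing Part of the First-Passage Density}
For a set $B$ with $\delta=\int_Bg<1$, define
\[
\lambda^B=(1-\delta)\lambda,\qquad g^B=g\one_{B^c}/(1-\delta).
\]
These describe the tokens whose delays avoid $B$. In the Poisson model they are independent of the remaining tokens. If $\delta>0$, then (\ref{eq:super}), (\ref{eq:thin}) and Theorem~\ref{th:add} give
\begin{equation}\label{eq:trunc}
-2\lambda H_2(\delta)\le R(\lambda,g)-R(\lambda^B,g^B)\le\lambda\int_Bg\Big[1+\log\Big(1+\frac g{\delta^2\lambda}\Big)\Big].
\end{equation}
Both sides vanish as $B$ decreases to a null set. Taking $B=\{t>j\}\cup\{g>j\}$ produces simple densities, which we call the {\em truncations} of $g$. If $g\in L^2$, its truncations converge to it in $L^1$ and $L^2$ as $j\to\infty$. Then each $\kappa_n$ converges, and so does $R_\infty$ by (\ref{eq:beck}).

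The upper bound in (\ref{eq:trunc}) is wasteful at high load, since it ignores the cover which the other tokens provide. The next bound accounts for it.

\begin{theorem}{\bf Splitting Off the Peaks:}\label{th:split}
Let $g$ be admissible, let $\theta>0$, and suppose that $B=\{g>\theta\lambda\}$ has probability $\delta<1$. Then
\begin{equation}\label{eq:split}
R(\lambda,g)\le R(\lambda^B,g^B)+\lambda\int_B\Big[\frac{\lambda+g}{(1-\delta)^2}\log\Big(1+\frac g\lambda\Big)-g\Big]dt .
\end{equation}
\end{theorem}

\begin{Proof}{th:split}
First let $g$ be simple, let $B$ be any set with $\delta<1$, and take $\tau$ large. Let $P$ be the law of $(X,Y)$ on the circle and $Q$ the product of its marginals. Define a third law $P'$ by retaining the launch--arrival pairs with delay in $B$, and replacing the other launches and the other arrivals by two independent Poisson processes of rate $\lambda^B$. By data processing, $\KL(P\|P')\le\tau R_\tau(\lambda^B,g^B)$.

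Summing over the possible sets of retained pairs gives
\begin{equation}\label{eq:md}
\frac{dP'}{dQ}=e^{\delta\lambda\tau}(1-\delta)^{|X|+|Y|}\sum_{\cP}\prod_{(t,s)\in\cP}w(s-t),\qquad w=\frac{g\one_B}{(1-\delta)^2\lambda},
\end{equation}
where $\cP$ runs over all partial matchings of $X$ with $Y$. The sum is at most $\prod_{t\in X,\,s\in Y}(1+w(s-t))$. Under $P$ the points of $X\times Y$ have intensity $\lambda^2+\lambda g(s-t)$. Therefore
\[
\frac1\tau E_P\log\frac{dP'}{dQ}\le\lambda\big(\delta+2\log(1-\delta)\big)+\lambda\int_B(\lambda+g)\log(1+w).
\]
Now use $\delta+2\log(1-\delta)\le-\delta$, the inequality $\log(1+ax)\le a\log(1+x)$ for $a\ge1$, and
$\KL(P\|Q)=\KL(P\|P')+E_P\log(dP'/dQ)$. Letting $\tau\to\infty$ proves (\ref{eq:split}) for simple $g$.

For general $g$, apply this to its truncations with the set $B$ held fixed. The two rates converge by (\ref{eq:trunc}). The integral converges by dominated convergence, because $\lambda<g/\theta$ on $B$.
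\end{Proof}

\section{The Information Rate at Every Load}\label{sec:all}
\subsection{A Second-Moment Bound}
Let $g$ be simple and $\tau$ large. On the circle define
\[
K\phi(s)=\int g(s-t)\phi(t)\,dt,\qquad A=K^*K .
\]
The operators $K$ and $K^*$ are contractions on $L^2$ and on $L^\infty$. The number $\kappa_{n,\tau}=\tau^{-1}\mathrm{Tr}\,A^n$ is the squared norm of $g^{*n}$ wrapped around the circle. Hence
\begin{equation}\label{eq:wrap}
\kappa_{n,\tau}\le\kappa,\qquad\kappa_{n,\tau}=\kappa_n\ \text{ for each fixed $n$ once $\tau$ is large.}
\end{equation}

We borrow the following computation from the broken-sample literature \cite{BH,JWX}. For exactly $M$ tokens on the circle, the likelihood ratio against independence is $L=\frac1{M!}\sum_\pi\prod_m\tau g(s_{\pi(m)}-t_m)$. Squaring and integrating along the cycles of the relative permutation gives
\[
E_QL^2=\frac1{M!}\sum_\pi\ \prod_{\text{cycles }c\text{ of }\pi}\mathrm{Tr}\,A^{|c|}.
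\]
This is the coefficient of $z^M$ in $\exp(\sum_nz^n\mathrm{Tr}A^n/n)$, a series with nonnegative coefficients. So for $0<z<1$,
\[
I_M\le\log E_QL^2\le-M\log z+\tau\sum_nz^n\kappa_{n,\tau}/n .
\]
Divide by $\tau$, let $\tau\to\infty$, and then let $z\to1$. After passing to the limit of truncations, we have for all admissible $g\in L^2$
\begin{equation}\label{eq:second}
R(\lambda,g)\le2R_\infty(g)\le3\kappa .
\end{equation}

\subsection{A Single-Integral Estimate}
\begin{theorem}{\bf The Rate to Within Constant Factors:}\label{th:all}
For uniform i.i.d.\ launches, every admissible $g$ and every $\lambda>0$,
\[
\max\Big\{\frac\Psi2,\ \Psi-\lambda\Big\}\le R(\lambda,g)\le\min\{8\Psi,\ \Psi+\lambda\},
\qquad\text{where }\ \Psi=\lambda E\log\Big(1+\frac{g(D)}\lambda\Big).
\]
\end{theorem}

\begin{Proof}{th:all}
Clearly $\Phi\ge\Psi-\lambda$, and $\log(1+x)\ge2x/(2+x)$ gives $\Phi\ge\Psi/2$. By Theorem~\ref{th:add}, it remains to prove $R\le8\Psi$ when $\Psi<\lambda/7$.

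Take $B=\{g>\lambda\}$. Then $\delta\le1/(7\log2)$, so $(1-\delta)^{-2}<1.6$. Off $B$ we have $g^2\le\lambda g\log(1+g/\lambda)/\log2$, and on $B$ we have $\lambda+g\le2g$. Equations (\ref{eq:split}) and (\ref{eq:second}) now give
\[
R\le\frac{4.8}{\log2}\,\Psi_{B^c}+3.2\,\Psi_B\le7\Psi .
\]
\end{Proof}

\section{The Worst First-Passage Density}
Let $g_e(t)=\mu e^{-\mu t}$. As in the analysis of the single-server queue \cite{AV,SV1}, we compare the true channel with the exponential likelihood. The comparison succeeds here because, under Poisson launches, the stationary number of tokens in flight depends on $g$ only through its mean.

\begin{theorem}{\bf For Uniform I.I.D. Launches, Exponential First-Passage Is Uniquely Worst:}\label{th:worst}
If $g$ is admissible with finite mean $1/\mu$, then for every $\lambda>0$
\[
\frac{R(\lambda,g)}\lambda\ge-\log\rho+E\log(1+N_\rho)+e^{-\rho}\int_0^\infty e^{-\lambda x}\,b(x)\,dx,
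\qquad b=g\log\frac g{g_e}-g+g_e\ge0 .
\]
Equality holds for $g=g_e$. In particular $R(\lambda,g)>R(\lambda,g_e)$ unless $g=g_e$ almost everywhere, and the lower bound in (\ref{eq:RMbounds}) holds for every such $g$.
\end{theorem}

\begin{Proof}{th:worst}
We work on the line. Let $N_m$ be the number of tokens in flight just before launch $m$. It is a function of $(\Tm,\Sv)$. Assigning arrivals to launches from the last launch to the first shows that there are $\prod_m(1+N_m)$ causal assignments, as in \cite{RM1}. So the exponential channel has conditional density
\[
f_e(\vec{\bf s}\,|\tv)=\mu^M\exp\Big(-\mu\sum_m(s_m-t_m)\Big)\prod_m(1+N_m).
\]
Let $\Delta_M$ be the divergence of the true conditional law of $\Sv$ from this one, averaged over $\Tm$. Since $h(\Sv)=Mh(S)-\log M!$ and $ED=1/\mu$,
\begin{equation}\label{eq:mis}
I(\Sv;\Tm)=Mh(S)-\log M!-M(1-\log\mu)+\sum_mE\log(1+N_m)+\Delta_M .
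\end{equation}
Given $T_m=u\tau$ with $0<u<1$, the variable $N_m$ is binomial with $M-1$ trials and success probability $\tau^{-1}\int_0^{u\tau}\Pr(D>x)\,dx$. Its mean is at most $\rho$ and it converges in law to $N_\rho$. By (\ref{eq:hS}), the terms of (\ref{eq:mis}) other than $\Delta_M$ therefore sum to $M(-\log\rho+E\log(1+N_\rho)+o(1))$. For $g=g_e$ we have $\Delta_M=0$.

To bound $\Delta_M$ in general, reveal the arrivals in the successive gaps between launches and apply the chain rule. The event $N_m=0$ is determined by what has been revealed before $T_m$. On that event, under either channel, the record in the next gap is a single delay censored at the gap length $\gamma$. Its conditional divergence is at least $\int_0^\gamma b$. We discard all other terms.

Any other token is in flight at $T_m$, or is launched in $(T_m,T_m+x]$, with probability at most $(1/\mu+x)/\tau$. Hence
\[
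\frac{\Delta_M}M\ge\int_0^\infty b(x)\Big(1-\frac{1/\mu+x}\tau\Big)_+^{M-1}dx ,
\]
and Fatou's lemma completes the proof.
\end{Proof}

\section{Ordering Entropy at High Load}\label{sec:high}
We connect the channel to a useless one by losing tokens and replacing them with spurious arrivals. The derivative of the information along this path depends on a posterior mean of the lost launches. Two exact symmetries of the posterior let us estimate that mean without evaluating any permanent. Until Section~\ref{sec:assemble}, $g$ is simple, $\eps=\kappa/\lambda\le2^{-7}$, and we work on a large circle.

\subsection{A Channel with Lost Tokens}
Let $0\le p<1$ and $q=1-p$. Take three independent Poisson processes:
\begin{itemize}
\item launch--arrival pairs $\cP$, with intensity $p\lambda g(s-t)$;
\item lost launches $U$, with rate $q\lambda$;
\item spurious arrivals $V$, with rate $q\lambda$.
\end{itemize}
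Let $X$ consist of all launches and $Y$ of all arrivals. Each is Poisson of rate $\lambda$. Put $J_p=I(X;Y)/\tau$. As in (\ref{eq:md}), the likelihood ratio against independence is a monomer--dimer partition function,
\begin{equation}\label{eq:Lp}
L_p(X,Y)=e^{p\lambda\tau}q^{|X|+|Y|}\sum_{\cP}\prod_{(t,s)\in\cP}w(s-t),\qquad w=\frac{pg}{q^2\lambda}.
\end{equation}
We write $\langle\cdot\rangle$ for expectation given $(X,Y)$. Under it, a matching has probability proportional to $\prod w$.

Consider adding an arrival at time $0$. In (\ref{eq:Lp}) it is either unmatched or matched to a launch which is otherwise unmatched. With $f(t)=g(-t)$, this gives
\begin{equation}\label{eq:r}
r:=\frac{L_p(X,Y\cup\{0\})}{L_p(X,Y)}=q+\frac p{q\lambda}\langle U(f)\rangle=1+\frac p{q\lambda}\langle\tilde U(f)\rangle,\qquad r\ge q .
\end{equation}

Let each point of $Y$ die at rate one while new points are born with intensity $\lambda$. Running these dynamics for time $u$ replaces $p$ by $pe^{-u}$. In particular $J_p\le R_\tau$. The dynamics are reversible for $\Pi_\lambda$, with Dirichlet form $\lambda\int E[\nabla_sF\,\nabla_sG]\,ds$, where $\nabla_s$ is the increment caused by adding a point at $s$ \cite{LP}. The usual entropy dissipation formula, with $F=L_p$ and $G=\log L_p$, becomes by rotation invariance
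\begin{equation}\label{eq:deb}
J_p'=\frac\lambda p\,E\big[(r-1)\log r\big],\qquad0<p<1 .
\end{equation}
To justify the differentiation, put $n=1+|X|+|Y|$. Near any $p_0\in(0,1)$, (\ref{eq:Lp}) gives $|\log L_p|=O(n^2)$ and $L_p+|\partial_pL_p|\le e^{O(n)}L_{p_0}$, and $n$ has all exponential moments. The same bounds on $L_p$ and $\log L_p$ hold for all $p\le p_0$, so $J_p\to0$ as $p\to0$.

\subsection{Making and Breaking a Pair}
Joining an unmatched launch $t$ to an unmatched arrival $s$ multiplies the weight of a matching by $w(s-t)$. Hence, for bounded $F$,
\[
\Big\langle\sum_{(t,s)\in\cP}F(t,s)\Big\rangle=\Big\langle\sum_{t\in U}\sum_{s\in V}w(s-t)F(t,s)\Big\rangle .
\]
Take $F=\phi(t)+\psi(s)$. The left side is $X(\phi)+Y(\psi)-\langle U(\phi)+V(\psi)\rangle$. Expand the right side in $\tilde U$ and $\tilde V$, and subtract expectations. This yields
\begin{equation}\label{eq:cav}
\tilde X(\phi)+\tilde Y(\psi)=\frac1q\big\langle\tilde U(\phi+pK^*\psi)+\tilde V(\psi+pK\phi)\big\rangle+\langle\cE\rangle,
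\qquad\cE=\iint wF\,d\tilde U\,d\tilde V .
\end{equation}
We choose
\[
\phi=(1-p^2A)^{-1}f,\qquad\psi=-pK\phi,\qquad\xi=\tilde X(\phi)+\tilde Y(\psi).
\]
Then $\|\phi\|+\|\psi\|\le\sqrt\kappa/q$. Equations (\ref{eq:r}) and (\ref{eq:cav}) give the exact relation
\begin{equation}\label{eq:z}
z:=\frac{\sqrt\lambda}p(r-1)=\frac{\xi-\langle\cE\rangle}{\sqrt\lambda}.
\end{equation}
The first term is linear in the data, and
\[
\sigma_p^2:=\frac{E\xi^2}\lambda=\|\phi\|^2+\|\psi\|^2+2p(K\phi,\psi)=(\phi,f)=\sum_{n\ge1}p^{2n-2}\kappa_{n,\tau}\le\frac\kappa q .
\]
By (\ref{eq:wrap}), for $p_1<1$,
\begin{equation}\label{eq:intsig}
\lim_{\tau\to\infty}\int_0^{p_1}p\,\sigma_p^2\,dp=\sum_{n\ge1}\frac{p_1^{2n}\kappa_n}{2n}.
\end{equation}
For the second term of (\ref{eq:z}), Jensen's inequality removes the conditioning. Since $U$ and $V$ are independent Poisson processes,
\begin{equation}\label{eq:rem}
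\frac{E\langle\cE\rangle^2}\lambda\le\frac{(q\lambda)^2}{\lambda}\iint w^2F^2\le\frac\kappa{q^2\lambda}\big(\|\phi\|+\|\psi\|\big)^2\le\frac{\kappa\eps}{q^4}.
\end{equation}
This bound does not depend on $\tau$.

For $r\ge q$ we have $(r-1)\log r\le(r-1)^2+(1-r)_+^3/q$. Since $f\ge0$, we also have $Ee^{-u\tilde U(f)}\le e^{u^2q\lambda\kappa/2}$ for $u\ge0$. This sub-Gaussian lower tail, together with (\ref{eq:r}) and Jensen's inequality, gives $E(1-r)_+^3\le Cp^3(\eps/q)^{3/2}$. Substituting in (\ref{eq:deb}) and using (\ref{eq:z}) and (\ref{eq:rem}), we obtain
\begin{equation}\label{eq:bulk}
J_p'\le p\,\sigma_p^2+C\kappa\sqrt\eps\,q^{-4}.
\end{equation}

\subsection{Exchanging Partners}
The error in (\ref{eq:bulk}) is not integrable at $q=0$, which is the channel of interest. When few points are unmatched, we use a move which does not need a spurious arrival: an unmatched launch $t$ takes the arrival $s$ from a matched launch $t'$. For bounded $\phi$ put
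\[
\Xi=\frac1{p\lambda}\sum_{t\in U}\ \sum_{(t',s)\in\cP}g(s-t)\big(\phi(t')-\phi(t)\big).
\]
The weight of the matching, multiplied by $g(s-t)$, is unchanged when $t$ and $t'$ exchange roles. The last factor changes sign. Hence $\langle\Xi\rangle=0$.

Now expand $\Xi$ in the independent processes $U$ and $\cP$. Its mean is zero, and its part linear in $\tilde U$ is $\tilde U(A\phi-\phi)$. Its part linear in $\tilde\cP$ has integrand $\frac qp(\phi(t')-K\phi(s))$ and variance $\frac{q^2\lambda}p(\|\phi\|^2-\|K\phi\|^2)$. Its bilinear part has variance
\[
\frac qp\iiint g(s-t')\,g(s-t)^2\big(\phi(t')-\phi(t)\big)^2dt\,dt'\,ds\le\frac{4q\kappa}p\|\phi\|^2 .
\]
For $q\le1/2$ it follows that
\[
E\langle\tilde U(f)\rangle^2\le E\big(\tilde U(f)+\Xi\big)^2\le q\lambda\Big[\|f-(1-A)\phi\|^2+8(q+\eps)\|\phi\|^2\Big].
\]
Take $\phi=(1+A+\dots+A^{n-1})f$ with $n=\lceil(q+\eps)^{-2/5}\rceil$. Then $\|\phi\|^2\le n^2\kappa$. By (\ref{eq:beck}) and (\ref{eq:wrap}),
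\[
\|f-(1-A)\phi\|^2=\|A^nf\|^2=\kappa_{2n+1}\le\kappa/\sqrt n
\]
once $\tau$ is large. One threshold for $\tau$ serves all $q$, since $n\le\lceil\eps^{-2/5}\rceil$. Thus $E\langle\tilde U(f)\rangle^2\le Cq\lambda\kappa(q+\eps)^{1/5}$.

Because $(\log r)/(r-1)$ is decreasing, $(r-1)\log r\le(r-1)^2\log(1/q)/p$ for $r\ge q$. Equations (\ref{eq:r}) and (\ref{eq:deb}) now give
\begin{equation}\label{eq:edge}
J_p'\le C\kappa\,(q+\eps)^{1/5}\,\frac{\log(1/q)}q,\qquad q\le\tfrac12 .
\end{equation}

\subsection{The High-Load Limit}\label{sec:assemble}
\begin{theorem}{\bf An Asymptotically Sharp Upper Bound:}\label{th:upper}
There is an absolute constant $C$ such that, for all admissible $g\in L^2$ and all $\lambda>0$,
\[
R(\lambda,g)\le R_\infty(g)\big(1+C(\kappa/\lambda)^{1/40}\big).
\]
\end{theorem}

\begin{Proof}{th:upper}
By (\ref{eq:trunc}) we may assume that $g$ is simple, and by (\ref{eq:second}) that $\eps\le2^{-7}$. Let $q_0=\eps^2$ and $p_0=1-q_0$.

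Integrate (\ref{eq:bulk}) over $q\ge\eps^{1/7}$ and (\ref{eq:edge}) over $q_0\le q\le\eps^{1/7}$. With (\ref{eq:intsig}) this gives
\[
\limsup_{\tau\to\infty}J_{p_0}\le R_\infty+C\kappa\eps^{1/14}+C\kappa\eps^{1/35}\log^2(1/\eps).
\]
To pass from $p_0$ to $1$, we use (\ref{eq:super}), (\ref{eq:thin}), Theorem~\ref{th:add} and Jensen's inequality:
\begin{align*}
R_\tau(\lambda,g)&\le R_\tau(p_0\lambda,g)+R_\tau(q_0\lambda,g)\\
&\le J_{p_0}+2\lambda H_2(q_0)+q_0\lambda\big(1+\log(1+\eps/q_0)\big)\le J_{p_0}+C\kappa\eps\log(1/\eps).
\end{align*}
Every error term is at most $C\kappa\eps^{1/40}$, and $\kappa\le2R_\infty$.
\end{Proof}

We can now prove the main result.

\begin{theorem}{\bf Information Rate and Ordering Entropy at High Load:}\label{th:main}
Let $g$ be a fixed admissible density, let the launches be uniform and i.i.d., and let $\lambda\to\infty$.
\begin{enumerate}
\item If $\int g^2<\infty$, then
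\[
R(\lambda,g)\to-\frac1{4\pi}\int_{-\infty}^\infty\log\big(1-|\hat g(\omega)|^2\big)\,d\omega<\infty .
\]
\item If $\int g^2=\infty$, then $R(\lambda,g)\to\infty$ and
\[
R(\lambda,g)\sim\lambda\int\Big[(\lambda+g)\log\Big(1+\frac g\lambda\Big)-g\Big]dt .
\]
\end{enumerate}
Consequently $\cH-(\log\lambda+h(D)-1)$ is asymptotic to $R_\infty(g)/\lambda$ in the first case and to $\Phi(\lambda,g)/\lambda$ in the second.
\end{theorem}

\begin{Proof}{th:main}
{\em Case 1.} Theorem~\ref{th:upper} gives the upper bound. For the lower bound fix $p_1<1$, and first suppose that $g$ is simple. With $\phi$, $\psi$, $\xi$ and $z$ as in (\ref{eq:z}), set
\[
z_1=\frac{\xi-\tilde X\big(f\one_{\{f>\sqrt\lambda\}}\big)}{\sqrt\lambda}.
\]
By (\ref{eq:rem}),
\[
\big|\,\|z\|-\sigma_p\big|\le\frac{\sqrt{\kappa\eps}}{q^2},\qquad
\|z-z_1\|\le\frac{\sqrt{\kappa\eps}}{q^2}+\big\|g\one_{\{g>\sqrt\lambda\}}\big\| .
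\]
Both $|\phi-f|$ and $|\psi|$ are at most $\|K\phi\|_\infty\le\kappa/q$. So $\sqrt\lambda\,z_1$ is a centered Poisson integral over $U$, $V$ and $\cP$ whose integrand is bounded by $\sqrt\lambda+2\kappa/q$. Hence
\[
Ez_1^4\le3(Ez_1^2)^2+\Big(1+\frac{2\kappa}{q\sqrt\lambda}\Big)^2Ez_1^2=O(1).
\]
Use $(r-1)\log r\ge2(r-1)^2/(r+1)$ in (\ref{eq:deb}), followed by $z^2/a\ge2zz_1-az_1^2$ with $a=(r+1)/2$. This gives
\begin{equation}\label{eq:low}
\frac{J_p'}p\ge\|z\|^2-\|z-z_1\|^2-\frac12E\big[z_1^2(r-1)\big]\ge\sigma_p^2-o(1),
\end{equation}
where the last step uses Cauchy--Schwarz and $\|r-1\|\le\|z\|/\sqrt\lambda$. The error is uniform in $\tau$ and in $p\le p_1$. Since $R_\tau\ge J_{p_1}$, equation (\ref{eq:intsig}) gives
\begin{equation}\label{eq:low2}
R(\lambda,g)\ge\sum_{n\ge1}\frac{p_1^{2n}\kappa_n}{2n}-o(1).
\end{equation}

For general $g\in L^2$, all truncations beyond a fixed index have density at most $2g$ and rate at least $\lambda/2$. The error in (\ref{eq:low}) is therefore uniform over them. By (\ref{eq:trunc}), inequality (\ref{eq:low2}) holds for $g$ itself. Let $\lambda\to\infty$ and then $p_1\to1$.

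{\em Case 2.} We have $R\ge\Phi\ge\Psi/2$, and $\Psi\to\infty$ by monotone convergence. For the upper bound, fix $\theta>0$ and apply Theorem~\ref{th:split}. As $\lambda\to\infty$ we have $\delta\to0$. For $x>\theta$ the ratio of $(1+x)\log(1+x)$ to $(1+x)\log(1+x)-x$ is bounded. So the last term of (\ref{eq:split}) is at most $(1+o(1))\Phi_B$.

Next, $\|g^B\|^2\to\infty$, while $\|g^B\|^2/\lambda\to0$ by dominated convergence. Theorem~\ref{th:upper} thus gives $R(\lambda^B,g^B)\le(1+o(1))R_\infty(g^B)$.

Since $g^B\to g$ in $L^1$, the Riemann--Lebesgue lemma shows that for any $\eta>0$ the transform of $g^B$ is eventually below $\eta$ in modulus outside a fixed compact set. Hence $\kappa_n(g^B)=o(\|g^B\|^2)$ for each $n\ge2$. By (\ref{eq:beck}) we may sum over $n$, and so
\[
R_\infty(g^B)\sim\frac12\int_{B^c}g^2\le(1+\theta)\,\Phi_{B^c}.
\]
The last step uses $(1+x)\log(1+x)-x\ge x^2/(2(1+x))$. Thus $\limsup R/\Phi\le1+\theta$, and $\theta$ is arbitrary.

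The statement about $\cH$ follows from (\ref{eq:HR}).
\end{Proof}

\subsection{Special Cases}
For exponential first-passage, $1-|\hat g|^2=\omega^2/(\omega^2+\mu^2)$ and $R_\infty=\mu/2$. This agrees with the limit of the exact rate $\lambda(-\log\rho+E\log(1+N_\rho))$. For a sum of two i.i.d.\ exponential stages with total mean $1/\mu$, the limit is $(2-\sqrt2)\mu$.

Free diffusion on a line, over distance $\ell$ with diffusion coefficient $\mathcal D$, gives the L\'evy density $g(t)=\sqrt{c/(2\pi t^3)}\,e^{-c/2t}$ with $c=\ell^2/(2\mathcal D)$. Here $\kappa_n=1/(2\pi cn^2)$, and so
\[
R_\infty=\frac{\zeta(3)}{2\pi}\,\frac{\mathcal D}{\ell^2}.
\]

Finally, suppose that an admissible $g$ satisfies $g(t)\sim ct^{-1/2}$ at the origin and is bounded outside every neighborhood of it. Then $R\sim c^2\log\lambda$ and $\Psi\sim2c^2\log\lambda$. The factor $1/2$ in Theorem~\ref{th:all} is therefore best possible.

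\section{Two Further Consequences}
\subsection{Capacity for Unimodal First-Passage}
\begin{theorem}{\bf Capacity per Token to Within a Constant:}\label{th:cap}
If $g$ is admissible and unimodal, then for every $\lambda>0$
\[
-1\le C_q-E\log\Big(1+\frac{g(D)}\lambda\Big)\le4.4 .
\]
\end{theorem}

\begin{Proof}{th:cap}
Theorem~\ref{th:all} gives the lower bound. Divide $[0,\tau]$ into $M$ cells of length $1/\lambda$, and let $c_m$ be the center of the cell containing $t_m$. Let $\bar g$ be the moving average of $g$ over a centered window of length $5/\lambda$, and put $\nu=\sum_m\bar g(\cdot-c_m)$. There are at most $4^M$ possible $\nu$. Compare the output with the uniform mixture of the laws $\Pi_\nu$. By (\ref{eq:pyth}) and the log-sum inequality, every input satisfies
\[
\frac{I(\Sv;\Tm)}M\le\log4+1+\sup_{|u|\le1/(2\lambda)}\int g(x)\log\frac{g(x)}{\bar g(x+u)}\,dx .
\]
We have $\bar g(x+u)\ge\frac\lambda5\int_{x-2/\lambda}^{x+2/\lambda}g$. If $x$ is at least $1/\lambda$ from the mode, this is at least $g(x)/5$. Otherwise it is at least $\lambda m/5$, where $m$ is the mass within $1/\lambda$ of the mode. The supremum is thus at most $\log5+\Psi/\lambda-m\log m$, and $\log20+1+1/e<4.4$.
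\end{Proof}

\subsection{Tokens Displaced in Space}
Let the $T_m$ be uniform in a cube of volume $\tau$ in $\mathbb R^d$, and let $g$ be a density on $\mathbb R^d$. The ordering entropy is then the posterior entropy of the correspondence between two snapshots of identical particles. This is the model used in particle tracking and in geometric planted matching \cite{Che,KNW}.

\begin{theorem}{\bf Higher Dimensions:}\label{th:dim}
Suppose that $E\log(1+|D|)$ and $E|\log g(D)|$ are finite. Then Theorems~\ref{th:all} and~\ref{th:main} hold in every dimension, with the same constants, for both the lower and the upper limit of $I(\Sv;\Tm)/\tau$. In the square integrable case the limiting value is $\sum_n\kappa_n/(2n)$.
\end{theorem}

\begin{Proof}{th:dim}
Replace the circle by a torus of volume $\tau$. The winding numbers lie in $\mathbb Z^d$, and we define that of $D$ by rounding to the nearest lattice point. Their entropies vanish coordinate by coordinate, as before. We omit the subadditivity step in Theorem~\ref{th:circle}. Inequalities (\ref{eq:trunc}) and (\ref{eq:split}) come from bounds at finite volume, so they hold separately for lower and upper limits. The Hausdorff--Young constant is raised to the power $d$, and $(e/2n)^{d/2}\le(e/2n)^{1/2}$ for $n\ge2$, so (\ref{eq:beck}) remains valid. No other step in the proofs of these two theorems uses the dimension.
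\end{Proof}

For Gaussian displacements with variance $\sigma^2$ per coordinate, the limit is $\frac12(4\pi\sigma^2)^{-d/2}\zeta(1+d/2)$.

\section{Discussion \& Conclusion}
Under uniform i.i.d.\ launches, the ratio $g(D)/\lambda$ acts as a signal-to-interference ratio. It compares the density with which a token's own launch predicts its arrival to the density of all other arrivals. Theorem~\ref{th:all} shows that the corresponding expression $E\log(1+g(D)/\lambda)$ has the correct order at every load and for every admissible first-passage law.

At high load, the ordering entropy nearly cancels the other terms of (\ref{eq:RM}), and Theorem~\ref{th:main} identifies what survives. For square integrable $g$, it is the Gaussian information between the fluctuations of the launch and arrival densities. For other $g$, the leading contribution comes from the excess of launch--arrival separations at the peaks of $g$. The counting bound of \cite{RM2} cannot detect this distinction. As the proof of Theorem~\ref{th:worst} shows, its limit for this input is $E\log(1+N_\rho)$ for every law of mean $1/\mu$.

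Theorem~\ref{th:worst} is consistent with the failure of the exponential law to be the worst case in \cite[Theorem 2]{RM2}, since we fix the input and let the interval grow. We do not claim that exponential first-passage minimizes capacity. Nor do we determine capacity at high load, where the additive gap in Theorem~\ref{th:cap} is larger than the rate per token. The constant $8$ and the exponent $1/40$ have not been optimized, and an exact expression at finite load for non-exponential laws is not obtained. It would be useful to extend the two posterior identities of Section~\ref{sec:high} to correlated launches, for which the lost tokens no longer form an independent Poisson process.

\end{document}
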